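# Implicit Bias of Large Learning Rates in Linear Quadratic Control: Perfect Extrapolation from a Single Initial State

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller trained on few initial states can fit them in many ways, so its behavior on other initial states is decided by the implicit bias of the training algorithm. Razin et al. (2024) asked how far this bias lets policy gradient extrapolate, and proposed the underdetermined Linear Quadratic Regulator (LQR) as a testbed. They established substantial extrapolation for a specially constructed system, and a small one-iteration improvement for Gaussian systems. We prove that policy gradient can extrapolate *perfectly*. For every distribution of systems with a density, every dimension, every horizon of at least two, and a single training state, policy gradient with a suitable learning rate warm-up converges with high probability to the controller that is optimal from all initial states. The reason is that the sharpness of the training cost at a minimizer is proportional to its worst-case cost over all initial states. For a constant learning rate with gradient clipping, we determine the worst-case cost of the learned controller exactly in the limit of a small clipping threshold. For any fixed horizon, we also show that clipped policy gradient with randomly varying thresholds attains near-perfect extrapolation in polynomially many iterations. A local version of the warm-up result holds for non-linear systems.

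## 1 Introduction

When a training objective has many minimizers, performance on unseen data depends on which of them the optimizer selects. This *implicit bias* has a rich theory in supervised learning (Vardi, 2023). Much less is known in optimal control, where gradient descent over the parameters of a controller is called *policy gradient*. There, a controller is often trained on a few initial states and then deployed from others.

Razin et al. (2024) initiated the theoretical study of this form of extrapolation, using LQR problems whose training cost is underdetermined. They showed that extrapolation requires exploration. They also constructed a cyclic shift system in which extrapolation becomes perfect as the horizon grows, or under a special cost matrix. For Gaussian systems of dimension $D$, they proved that the first iteration improves the error on unseen states, by a guaranteed fraction that is $O(D^{-2})$. They left open what happens at convergence, what happens for other systems, and whether policy gradient implicitly minimizes any complexity measure. In their LQR experiments, which use small learning rates, extrapolation is only partial.

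We consider the strongest outcome one could hope for.

> ***Can policy gradient, trained on one initial state of a typical system, learn a controller that is optimal from every initial state?***

We show that it can, and that the learning rate decides whether it does. At a minimizer of the training cost, the largest eigenvalue of the Hessian is a fixed multiple of the controller's *worst-case cost* $W$ over all unit initial states, seen or unseen. There is a critical learning rate $\eta_*$ at which only the perfectly extrapolating controller is linearly stable. This rate depends on the training states but not on the system. In the setting of Razin et al., we prove three global results.

1. Plain policy gradient, with a learning rate warmed up slowly to $\eta_*$, converges to the perfectly extrapolating controller (Theorem 1).
2. With a constant learning rate $\eta<\eta_*$ and a small clipping threshold, policy gradient converges. As the threshold vanishes, the worst-case cost of the limit tends to the smaller of $\eta_*/\eta$ and the value attained by gradient flow (Theorem 2).
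3. For a fixed horizon, clipped policy gradient with randomly varying thresholds reaches extrapolation error $\varepsilon$ in polynomially many iterations. This holds for Gaussian systems, and for *every* system after an exponentially small random initialization (Theorem 3).

All gradients are exact, and no noise is added to states, controls or updates. The technique behind Theorem 3 may be of independent interest. It bounds the time spent near unstable minimizers by showing that the dynamics expand volume for as long as extrapolation is poor.

**Paper organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the results for LQR. Section 5 treats general costs, non-linear systems and neural network features. Section 6 concludes, and Appendix A contains complete proofs.

## 2 Related Work

Convergence analyses of policy gradient for LQR, starting with Fazel et al. (2018), typically assume that the initial states span the state space. The minimizer is then unique and extrapolation is not at issue. Zhang et al. (2020) study a different kind of implicit regularization, in which iterates preserve a robustness constraint. The closest work to ours is Razin et al. (2024), whose setting and extrapolation measures we adopt. We know of no published result that guarantees vanishing extrapolation error for typical systems.

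The principle that gradient descent can settle only at sufficiently flat minimizers is well established (Wu et al., 2018; Ahn et al., 2022; Crăciun and Ghoshdastidar, 2024). Our Lemma 3 is a version of it, and follows the approach of Lee et al. (2016). Flatness has been linked to recovery in matrix problems (Ding et al., 2024) and to robustness in reinforcement learning (Lee and Yoon, 2025). These results do not show that training with a large learning rate converges.

Training at the *edge of stability* (Cohen et al., 2021) has been analyzed near the minimizers by Arora et al. (2022), MacDonald et al. (2025), and MacDonald and Vidal (2026); see also Josz (2026) on normalized gradient descent. Our Lemma 5 is a local statement in this tradition. It builds on the self-stabilization mechanism of Damian et al. (2023) and on the usual normal form for period doubling. Kalra and Barkeshli (2024) observed empirically that warm-up reduces sharpness.

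Polynomial time guarantees for reaching flat minimizers usually inject fresh perturbations in parameter space (Ahn et al., 2024). Without them, gradient descent can take exponential time to pass a sequence of unstable points (Du et al., 2017). Theorem 3 uses no such perturbations.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\partial F$ for the derivative of a map $F$. A set is *null* if it has Lebesgue measure zero.

### 3.1 Underdetermined Linear Quadratic Control

Fix a dimension $D\ge2$, a horizon $H\ge2$ and an orthogonal matrix $B\in\mathbb R^{D\times D}$. The state evolves by $x_h=Ax_{h-1}+Bu_{h-1}$, and a controller $K$ applies $u_h=Kx_h$. Its cost on a finite set $\mathcal X$ of initial states is
$$J(K;\mathcal X)=\frac1{|\mathcal X|}\sum_{x_0\in\mathcal X}\sum_{h=0}^H\|(A+BK)^hx_0\|^2 .$$
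The training set $\mathcal S$ is any finite set containing a non-zero vector. We put
$$\Sigma=\frac1{|\mathcal S|}\sum_{x_0\in\mathcal S}x_0x_0^\top,\qquad \eta_*=\frac1{\|\Sigma\|_{\rm op}} .$$
For a single unit training state, $\eta_*=1$.

A controller minimizes the training cost $J(\cdot\,;\mathcal S)$ exactly when $A+BK$ vanishes on $\mathcal S$. If $\mathcal S$ does not span $\mathbb R^D$, there are infinitely many minimizers. Only $K_{\rm ext}=-B^{-1}A$ is optimal from every initial state.

### 3.2 Policy Gradient

Policy gradient is the iteration
$$K^{(t+1)}=K^{(t)}-\eta_t\nabla J(K^{(t)};\mathcal S).$$
We call it *plain* if the rates $\eta_t$ are fixed in advance. We call it *clipped* (Pascanu et al., 2013), with learning rate $\eta$ and thresholds $c_t>0$, if
$$\eta_t=\eta\cdot\min\{1,\;c_t/\|\nabla J(K^{(t)};\mathcal S)\|\}.$$
The small learning rate limit is gradient flow. It always converges to a minimizer of the training cost (Appendix A.7), which we denote by $K_{\rm gf}$.

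The problem is *generic* if $A+BK^{(1)}$ is random and has a density. This includes any continuous random system with $K^{(1)}=0$, such as the Gaussian systems of Razin et al. It also includes any fixed system with a continuous random initialization, however small.

### 3.3 Quantifying Extrapolation

Let $\mathcal U$ be an orthonormal basis of $\mathcal S^\perp$. Razin et al. use the optimality and cost measures
$$\mathcal E_{\rm opt}(K)=\frac1{|\mathcal U|}\sum_{x\in\mathcal U}\|(A+BK)x\|^2,\qquad \mathcal E_{\rm cost}(K)=J(K;\mathcal U)-1 .$$
Their baseline $K_{\text{no-ext}}$ is the minimizer of the training cost that vanishes on $\mathcal S^\perp$. We work with a more demanding measure.

**Definition 1.** Let $P(M)=\sum_{h=0}^{H-1}(M^h)^\top M^h$. The *worst-case cost* of $K$ is
$$W(K)=\max_{\|x\|=1}\sum_{h=0}^{H-1}\|(A+BK)^hx\|^2=\|P(A+BK)\|_{\rm op}.$$

Since $W(K)\ge1+\|A+BK\|_{\rm op}^2$, the minimal value $W=1$ is attained only by $K_{\rm ext}$, and
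$$\mathcal E_{\rm opt}\le W-1,\qquad \mathcal E_{\rm cost}\le W(W-1).\tag{1}$$

## 4 Analysis of Implicit Bias

### 4.1 Intuition: Sharpness Is Worst-Case Cost

Suppose $K$ sends a training state $x_0$ to zero. A perturbed controller $K+\Delta$ sends it to $B\Delta x_0$, which can point in any direction. To first order, the rest of the trajectory is the one that $K$ produces from this new initial state. The curvature of the training cost therefore records the cost of $K$ from all initial states.

**Lemma 1.** *If $K$ minimizes the training cost, then $\|\nabla^2J(K;\mathcal S)\|_{\rm op}=2W(K)/\eta_*$.*

The proof is in Appendix A.1. At learning rate $\eta$, a minimizer with $W>\eta_*/\eta$ is thus unstable. Near it, the state $x_1$ oscillates from one iteration to the next, and grows along the directions that the controller handles worst. The resulting gradients improve the controller in those directions. In this way the optimizer generates its own exploration. What must be proved is that the oscillations neither diverge nor stall.

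### 4.2 Perfect Extrapolation with Warm-Up

**Theorem 1.** *Consider any generic problem and any $\delta>0$. There is a deterministic non-decreasing sequence of learning rates $\eta_t\to\eta_*$ for which plain policy gradient satisfies*
$$\lim_{t\to\infty}K^{(t)}=K_{\rm ext}$$
*with probability at least $1-\delta$. The sequence depends only on $\delta$, $H$, $\mathcal S$ and the distribution of $A+BK^{(1)}$.*

*Proof sketch (proof in Appendix A.5).* A small learning rate brings the iterates close to a minimizer. We then show that a minimizer on the boundary of linear stability still traps nearby orbits when the rate is raised slightly. The trapped orbits converge, and almost surely their limit is stable at the new rate. Repeating this drives $W$ to one. ∎

One training state and horizon two suffice, in any dimension. Razin et al. show that no extrapolation occurs when $A=B=I$ and $K^{(1)}=0$. By Theorem 1, an arbitrarily small random initialization removes this obstruction.

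### 4.3 The Learning Rate Determines the Extent of Extrapolation

Theorem 1 concerns the largest admissible learning rate. We next characterize the outcome at every smaller one.

**Theorem 2.** *Let $0<\eta<\eta_*$, and run clipped policy gradient with a constant threshold $c$.*

1. *For every $R\ge1$ there is $c_0>0$ such that, whenever $c\le c_0$ and $\|A+BK^{(1)}\|\le R$, the iterates converge to a minimizer $K_c$ of the training cost. For each such $c$, outside a null set of values of $A+BK^{(1)}$, we have $W(K_c)\le\eta_*/\eta$.*
2. *In a generic problem, as $c\to0$,*
$$W(K_c)\longrightarrow\min\Big\{W(K_{\rm gf}),\ \frac{\eta_*}{\eta}\Big\}\qquad\text{in probability.}$$

*Proof sketch (proof in Appendix A.7).* Far from the minimizers, the distance to $K_{\rm ext}$ decreases. Near them the training cost need not be monotone, but a reweighted distance to $K_{\rm ext}$ decreases for every step size below $\eta_*$. This gives convergence, and Lemma 1 gives the upper bound. For the second part, the iterates first follow gradient flow, and they hardly move once $W$ is below $\eta_*/\eta$. ∎

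Thus $W$ is a complexity measure that policy gradient controls, at a level set by the learning rate. By (1), the bound carries over to both measures of Razin et al., with no dependence on $D$ or $H$. For $\eta>\eta_*$, a generic run almost surely fails to converge (Lemmas 3 and 4).

Large learning rates are essential. The following simple estimate shows that gradient flow can do almost nothing on a problem to which Theorem 1 applies.

**Proposition 1.** *Let $H=2$, $K^{(1)}=0$ and $\mathcal S=\{x_0\}$, with $\|x_0\|=1$ and $\|Ax_0\|\le3/2$. If $\|A\|^2\ge18$, then*
$$\mathcal E_{\rm opt}(K_{\rm gf})\ge(1-18/\|A\|^2)\,\mathcal E_{\rm opt}(K_{\text{no-ext}}).$$

The proof is in Appendix A.9. For Gaussian systems with entries of variance $1/D$, the factor is $1-O(1/D)$ with high probability.

### 4.4 Extrapolation in Polynomial Time

Theorems 1 and 2 do not bound the time spent near unstable minimizers. Such a bound is not automatic, because the iterates may approach many of them in succession.

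**Theorem 3.** *Let $\mathcal S$ be an orthonormal set, for example a single unit vector. Suppose that $A+BK^{(1)}$ has a density bounded by $\Lambda\ge1$. Let $R\ge1$ and $\varepsilon,\delta\in(0,1)$, and set $\eta=(1-\frac{\varepsilon}{8D})\eta_*$. There are $c>0$ and $T$ with*
$$1/c\le{\rm poly}\big(D,(R+2)^H,1/\varepsilon\big),\qquad T\le{\rm poly}\big(D,(R+2)^H,1/\varepsilon\big)\cdot\log\frac{2\Lambda}{\delta}$$
*for which the following holds. Run clipped policy gradient with learning rate $\eta$ and independent thresholds uniform on $[c/2,c]$. Then, with probability at least $1-\delta-\Pr(\|A+BK^{(1)}\|>R)$,*
$$\|K^{(t)}-K_{\rm ext}\|^2\le\varepsilon\qquad\text{for all }t>T.$$

*Proof sketch (proof in Appendix A.8).* Only polynomially many steps are ever clipped. An unclipped step is injective, and it expands volume by a factor of $1+\varepsilon/4$ as long as extrapolation is poor. A clipped step can fold and compress space. Bézout's theorem limits the folding, and the random threshold limits the compression. Since all orbits stay in a fixed ball, the set of slow initial conditions has exponentially small volume. ∎

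The conclusion gives $\mathcal E_{\rm opt}\le\varepsilon$, and $\mathcal E_{\rm cost}\le\varepsilon/(1-\varepsilon)$ even if the cost is evaluated over a longer horizon. The thresholds affect only the lengths of steps. By averaging, some deterministic threshold sequence has the same guarantee.

**Corollary 1.** *Fix $H$ and train on a single unit initial state with the algorithm of Theorem 3.*

1. *If $A$ has independent $\mathcal N(0,1/D)$ entries and $K^{(1)}=0$, then ${\rm poly}(D,1/\varepsilon)\log(2/\delta)$ iterations suffice, with probability at least $1-\delta-e^{-D^2/2}$.*
2. *If $A$ is arbitrary and $K^{(1)}$ has independent entries uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1/D$, then ${\rm poly}(D,\|A\|,1/\varepsilon)\log\frac1{\sigma\delta}$ iterations suffice, with probability at least $1-\delta$.*

*Proof.* In the first case take $R=2\sqrt D$ and $\Lambda=D^{D^2/2}$, and use Gaussian concentration. In the second take $R=\|A\|+1$ and $\Lambda=(2\sigma)^{-D^2}$. ∎

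**Limitations.** The schedule in Theorem 1 is not explicit and may be very slow. The bound in Theorem 3 is exponential in $H$, although $H=2$ already gives near-optimal control over every horizon. As in Razin et al., controls carry no cost and $B$ is invertible.

## 5 Non-Linear Systems and Neural Network Controllers

The mechanism does not rely on linearity. Consider
$$x_h=f(x_{h-1})+Bu_{h-1},\qquad u_h=K\phi(x_h),$$
where $B$ is any invertible matrix, and $f:\mathbb R^D\to\mathbb R^D$ and $\phi:\mathbb R^D\to\mathbb R^N$ are real-analytic and vanish at zero. For example, $\phi$ may be the last hidden layer of a bias-free tanh network whose output layer $K$ is trained. The training cost is the average over $\mathcal S$ of $\sum_{h=1}^Hx_h^\top Qx_h$, where $Q\succ0$. Define
$$M(K)=\partial f(0)+BK\,\partial\phi(0),\qquad W(K)=\max_{\|v\|=1}\sum_{h=0}^{H-1}\|Q^{1/2}M(K)^hBv\|^2 .$$
This is the worst-case cost of the linearized closed loop, and it is at least $\|B^\top QB\|_{\rm op}$. Let $\Sigma_\phi$ be the average of $\phi(x_0)\phi(x_0)^\top$ over $\mathcal S$, assumed non-zero, and put $\eta_*=(\|\Sigma_\phi\|_{\rm op}\|B^\top QB\|_{\rm op})^{-1}$.

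We assume that some controller $K^\circ$ has zero training cost and $M(K^\circ)=0$. This holds for linear systems with $\phi(x)=x$. It also holds whenever the vectors $\phi(x_0)$, $x_0\in\mathcal S$, and the columns of $\partial\phi(0)$ are linearly independent.

**Theorem 4.** *Let $K^{(1)}$ have a density, let $\delta>0$, and let $\eta_1\in(0,\eta_*)$ lie outside a certain finite set. Let $\pi$ be the probability that policy gradient with constant rate $\eta_1$ converges to a controller of zero training cost. There is a deterministic non-decreasing schedule, starting at $\eta_1$ and tending to $\eta_*$, such that with probability at least $\pi-\delta$ the iterates are bounded, the training cost tends to zero, and*
$$W(K^{(t)})\to\|B^\top QB\|_{\rm op}=\min_KW(K).$$
*If $B^\top QB=I$, then on this event $M(K^{(t)})\to0$. For linear systems with $\phi(x)=x$, we have $\pi\to1$ as $\eta_1\to0$.*

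*Proof sketch (proof in Appendix A.5).* Along the minimizers, the Hessian has the same structure as in the linear case. After its first stage, the proof of Theorem 1 uses nothing else. ∎

When $M(K^{(t)})\to0$, Taylor's theorem gives $\|f(x)+BK^{(t)}\phi(x)\|\le o(1)\|x\|+C\|x\|^2$ on the unit ball. All late iterates therefore steer a fixed neighborhood of the target to the target, even if that neighborhood contains no training state. For non-linear systems the guarantee is local, and it is conditional on fitting the training states at the initial rate.

## 6 Conclusion

In underdetermined LQR problems, the implicit bias of policy gradient can produce perfect extrapolation. This requires no special system, long horizon or choice of training states. The Hessian of the training cost encodes the cost from every initial state, and a large learning rate forces that cost down.

Three questions remain. The first is whether an explicit warm-up schedule is efficient without clipping. The second is what replaces Lemma 1 when controls are penalized or the system is underactuated. The third is whether Theorem 4 extends to networks with all layers trained.

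## A Deferred Proofs

### A.1 Setup and Proof of Lemma 1

Let $\mathbb R^p=\mathcal Y\oplus\mathcal Z$ be an orthogonal decomposition, and write $\theta=y+z$ accordingly. Let $L:\mathbb R^p\to[0,\infty)$ be real-analytic and vanish on $\mathcal Z$. Then $\nabla L$ vanishes on $\mathcal Z$, so the Hessian at $z\in\mathcal Z$ has the form $G(z)\oplus0$, with $G(z)$ acting on $\mathcal Y$.

Call $L$ *admissible* if $G(z)=G_0+\sum_{h=1}^{H-1}G_h(z)$, where $G_0\succ0$ is constant and each $G_h(z)\succeq0$ is a homogeneous polynomial of degree $2h$. With $E(z)=G(z)-G_0$, Euler's identity gives
$$E(z)\succeq0,\qquad \partial G(z)[z]\succeq2E(z).\tag{2}$$
We write $\mu=\lambda_{\min}(G_0)$, $\eta_*=2/\|G_0\|_{\rm op}$ and $F_s(\theta)=\theta-s\nabla L(\theta)$. A superscript $+$ denotes a value after one step.

**The LQR loss.** In the setting of Section 3, take $\theta=M=A+BK$ and $p=D^2$. The map $K\mapsto M$ is an isometry that sends $K_{\rm ext}$ to zero. Policy gradient is therefore gradient descent on
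$$L(M)=\sum_{h=1}^H{\rm Tr}\big(M^h\Sigma(M^h)^\top\big).$$
Let $\Pi$ be the orthogonal projection onto ${\rm span}(\mathcal S)$, and set $y=M\Pi$ and $z=M(I-\Pi)$. For $x_0\in\mathcal S$ we have $M^hx_0=M^{h-1}yx_0=z^{h-1}yx_0+O(\|y\|^2)$. Hence $L={\rm Tr}(y^\top P(z)y\Sigma)+O(\|y\|^3)$, and
$$G(z)y=2P(z)\,y\,\Sigma.\tag{3}$$
So $L$ is admissible, and the two definitions of $\eta_*$ agree. The eigenvalues of $G(z)$ are twice the products of an eigenvalue of $P(z)$ and a non-zero eigenvalue of $\Sigma$. This proves Lemma 1. ∎

The LQR loss is a sum of non-negative homogeneous polynomials of degree at least two, the first of which is $\frac12\langle y,G_0y\rangle$. Thus
$$\langle M,\nabla L(M)\rangle\ge2L(M)\ge\mu\|y\|^2.\tag{4}$$
In particular, its gradient vanishes only on $\mathcal Z$.

**Taylor bounds.** Given $R\ge1$, let $\beta\ge1$ bound the operator norms of the derivatives of $L$ of orders one to four on the ball $\|\theta\|\le R+2$. For admissible $L$, on this ball and for $w\in\mathcal Z$,
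$$\begin{gathered}\|\nabla L\|\le\beta\|y\|,\qquad\|\nabla_yL-G(z)y\|\le\tfrac\beta2\|y\|^2,\qquad\|\nabla_zL\|\le\tfrac\beta2\|y\|^2,\\ \big|\langle w,\nabla_zL\rangle-\tfrac12\langle y,\partial G(z)[w]\,y\rangle\big|\le\tfrac\beta6\|w\|\|y\|^3.\end{gathered}\tag{5}$$
The third bound yields a *convergence criterion*: bounded iterates with bounded step sizes and $\sum_t\|y_t\|^2<\infty$ converge to a point of $\mathcal Z$.

**Small steps.** For the LQR loss, let $\|M\|\le R+1$ and $s\le1/\beta$. The step has length at most one, so the descent lemma gives $0\le L^+\le L-\frac s2\|\nabla L\|^2$. Hence $s\|\nabla L\|^2\le2L$, and by (4),
$$L^+\le L,\qquad\|M^+\|^2\le\|M\|^2-2sL.\tag{6}$$

### A.2 A Lyapunov Function

**Lemma 2.** *Let $L$ be admissible, $R\ge1$ and $\gamma\in(0,1)$. Set*
$$\kappa=\frac{\gamma}{\eta_*\beta},\qquad b=\kappa\gamma^2\mu,\qquad C_0=\beta(R+1)+2\eta_*\beta^2,\qquad\rho_0=\frac b{C_0},$$
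*and $V=\|z\|^2+\kappa\|y\|^2$. If $\|z\|\le R$, $\|y\|\le\rho_0$ and $0<s\le(1-\gamma)\eta_*$, then a step of $F_s$ satisfies $V^+\le V-bs\|y\|^2$.*

*Proof.* Note that $\kappa\le1$, $b\le\mu\le\beta$ and $\rho_0\le1$. Write $G=G(z)$ and $E=E(z)$. By (2) and (5),
$$\|z^+\|^2-\|z\|^2\le-2s\langle y,Ey\rangle+s\big(\tfrac13\beta R+\tfrac14\eta_*\beta^2\big)\|y\|^3,$$
$$\|y^+\|^2-\|y\|^2\le s\big(-2\langle y,Gy\rangle+s\|Gy\|^2\big)+s\big(\beta+\tfrac54\eta_*\beta^2\big)\|y\|^3.\tag{7}$$
Since $0\preceq E\preceq\beta I$,
$$s\|Gy\|^2\le s(1+\gamma)\|G_0y\|^2+s(1+\gamma^{-1})\|Ey\|^2\le2(1-\gamma^2)\langle y,G_0y\rangle+\frac2\kappa\langle y,Ey\rangle .$$
So the first bracket in (7) is at most $-2\gamma^2\mu\|y\|^2+\frac2\kappa\langle y,Ey\rangle$. The terms involving $E$ cancel in $V^+-V$, leaving
$$V^+-V\le-2bs\|y\|^2+C_0s\|y\|^3\le-bs\|y\|^2.\qquad∎$$

### A.3 Sharp Minimizers Are Avoided

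A map is *non-singular* if preimages of null sets are null. Consider an analytic map on a connected open set whose Jacobian determinant is not identically zero. It is a local diffeomorphism outside a closed null set, so it is non-singular. Call $\eta$ *regular* if $\det\partial F_\eta\not\equiv0$. Evaluating at zero shows that all but finitely many $\eta$ are regular.

**Lemma 3.** *Let $L$ be admissible. Let $F$ be continuous, non-singular, and equal to $F_\eta$ near $\mathcal Z$. The points whose $F$-orbits converge to some $z\in\mathcal Z$ with $\eta\|G(z)\|_{\rm op}>2$ form a null set.*

*Proof.* Fix such a $z$. The symmetric operator $\partial F(z)$ has eigenvalues of modulus greater than one. Let $\mathcal V$ be the span of their eigenvectors, and let $1+4\epsilon$ be the smallest of these moduli. Take a closed ball around $z$ on which $\|\partial F-\partial F(z)\|_{\rm op}\le\epsilon$.

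Consider two orbits that stay in the ball, with difference $d=d_1+d_2\in\mathcal V\oplus\mathcal V^\perp$. If $\|d_2\|\le\|d_1\|$, then
$$\|d_1^+\|\ge(1+2\epsilon)\|d_1\|\ge\|d_2^+\|.$$
The inequality $\|d_2\|\le\|d_1\|$ therefore persists and $d_1$ grows geometrically, which forces $d=0$. So the closed set of points whose orbits stay in the ball meets each translate of $\mathcal V$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all the points $z$ in question. An orbit converging to one of these points eventually enters one of the corresponding null sets. Non-singularity completes the proof. ∎

**Lemma 4.** *For the LQR loss, every $\eta>0$ is regular, and the clipped update is non-singular for every $\eta,c>0$.*

*Proof.* The part of $L(aI+\Delta)$ that is quadratic in $\Delta$ equals $k_1{\rm Tr}(\Delta\Sigma\Delta^\top)+k_2{\rm Tr}(\Delta^2\Sigma)$, where $k_1=1+4a^2+O(a^4)$ and $k_2=2a^2+O(a^4)$. Let $w_i$ be the eigenvalues of $2\eta\Sigma$. In an eigenbasis of $\Sigma$, the Hessian couples $\Delta_{ij}$ only with $\Delta_{ji}$. Hence
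$$\det\partial F_\eta(aI)=\prod_i\big(1-(k_1+k_2)w_i\big)\prod_{i<j}\Big((1-k_1w_i)(1-k_1w_j)-\tfrac14k_2^2(w_i+w_j)^2\Big).$$
A factor vanishes at $a=0$ only if one of its $w$'s equals one. A factor of the first kind then has leading term $-6a^2$. A factor of the second kind has leading term $-4(1-w_j)a^2$ if only $w_i=1$ (and symmetrically), and $12a^4$ if $w_i=w_j=1$. So no factor vanishes identically, and $\eta$ is regular.

At each point, the clipped update equals either $F_\eta$ or $M\mapsto M-\eta c\nabla L/\|\nabla L\|$. The latter map is analytic on $\mathbb R^p\setminus\mathcal Z$, which is connected because $\dim\mathcal Y\ge2$. At $M=aI$ with $a\to\infty$, (4) gives $\|\nabla L\|=\Omega(a^{2H-1})$, while $\|\nabla^2L\|_{\rm op}=O(a^{2H-2})$. Its Jacobian thus tends to the identity. Both maps are non-singular, and hence so is the clipped update. ∎

### A.4 Stability at the Threshold

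**Lemma 5.** *Let $L$ be admissible. Let $0<\bar\eta<\eta_*$ and $\bar z\in\mathcal Z$ satisfy $\bar\eta\|G(\bar z)\|_{\rm op}\le2$. For every sufficiently small $r>0$, the following holds whenever $|\eta-\bar\eta|\le r^2$ and $\|\theta_0-\bar z\|\le r^2$. The $F_\eta$-orbit of $\theta_0$ stays within $r$ of $\bar z$, and converges to a point of $\mathcal Z$ of norm at most $\|\theta_0\|$.*

*Proof.* Implicit constants depend only on $L$, $\bar z$ and $\bar\eta$. Suppose that $\theta_0,\dots,\theta_{\tau-1}$ lie within $r$ of $\bar z$. We show that $\theta_\tau$ does too. Since $F_\eta$ fixes $\bar z$, we already have $\|\theta_\tau-\bar z\|=O(r)$.

*Step 1: total oscillation.* For small $r$, Lemma 2 applies to the first $\tau$ steps, with $R=\|\bar z\|+1$ and a fixed $\gamma$. As $V$ is locally Lipschitz,
$$\sum_{t<\tau}\|y_t\|^2\le\frac{V(\theta_0)-V(\theta_\tau)}{b\eta}=O(r).\tag{8}$$

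*Step 2: contracting directions.* Write $\zeta=z-\bar z$ and $G'_\zeta=\partial G(\bar z)[\zeta]$. Taylor expansion at $\bar z$ gives
$$y^+=(I-\bar\eta G(\bar z))y-\bar\eta\big(G'_\zeta y+q(y)\big)+O(r^2\|y\|),\tag{9}$$
where $q:\mathcal Y\to\mathcal Y$ is a homogeneous quadratic map. Split $y=u+v$, where $u$ is the projection of $y$ onto the (possibly trivial) eigenspace of $G(\bar z)$ with eigenvalue $2/\bar\eta$. The operator $I-\bar\eta G(\bar z)$ equals $-I$ on this eigenspace, and has norm $\lambda<1$ on its orthogonal complement in $\mathcal Y$. Thus $\|v^+\|\le\lambda\|v\|+O(r\|y\|)$. Young's convolution inequality and (8) give
$$\sum_{t\le\tau}\|v_t\|^2=O\Big(\|v_0\|^2+r^2\sum_{t<\tau}\|y_t\|^2\Big)=O(r^3).\tag{10}$$

*Step 3: an almost conserved quantity.* Let $e=r\|v\|\|y\|+r^2\|y\|^2$, and let $\chi(u)=\bar\eta\langle u,q(u)\rangle$, a cubic form. Replacing $y$ by $u$ in the middle term of (9) costs $O(r\|v\|)$. Therefore
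$$\|u^+\|^2-\|u\|^2=2\bar\eta\langle u,G'_\zeta u\rangle+2\chi(u)+O(e).$$
Since $u^+=-u+O(r\|y\|)$ and $\chi$ is odd,
$$\chi(u^+)-\chi(u)=-2\chi(u)+O(e).$$
By (5) with $w=\zeta$,
$$\|\zeta^+\|^2-\|\zeta\|^2=-\bar\eta\langle u,G'_\zeta u\rangle+O(e).$$
Hence $\Psi=\|u\|^2+\chi(u)+2\|\zeta\|^2$ changes by $O(e)$ in each step.

By (8), (10) and the Cauchy–Schwarz inequality, $\sum_{t<\tau}e_t=O(r^3)$. Also $\Psi_0=O(r^4)$ and $\chi(u_\tau)=O(r^3)$. Together with (10), this gives $\|\theta_\tau-\bar z\|^2=O(r^3)$, with a constant independent of $\tau$. For small $r$ this is below $r^2$, which completes the induction.

Now (8) holds for all $\tau$, so the orbit converges to some $z_\infty\in\mathcal Z$. Lemma 2 gives $\|z_\infty\|^2\le V(\theta_0)\le\|\theta_0\|^2$. ∎

### A.5 Proofs of Theorems 1 and 4

**Proposition 2.** *Let $L$ be admissible, let $\theta_1$ have a density, and let $a_1\in(0,\eta_*)$ be regular. Let $\pi$ be the probability that the $F_{a_1}$-orbit of $\theta_1$ converges to a point of $\mathcal Z$. For every $\delta>0$ there is a deterministic non-decreasing schedule, starting at $a_1$ and tending to $\eta_*$, with the following property. With probability at least $\pi-\delta$, the iterates are bounded, $y_t\to0$, and $\|G(z_t)\|_{\rm op}\to\|G_0\|_{\rm op}$.*

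*Proof.* Choose $R$ so that, with probability at least $\pi-\delta/2$, the $F_{a_1}$-orbit converges to a point of $\mathcal Z$ of norm at most $R$. Let
$$\Gamma(a)=\{z\in\mathcal Z:\ \|z\|\le R+1,\ a\|G(z)\|_{\rm op}\le2\}.$$

*Choice of rates.* Call a pair $(\theta,a)$ *$\epsilon$-good* if the $F_a$-orbit of $\theta$ has diameter at most $\epsilon$ and converges to a point of $\mathcal Z$ of norm at most $\|\theta\|$. For a compact interval $\mathcal I\subset(0,\eta_*)$, the set $\{(z,a):a\in\mathcal I,\ z\in\Gamma(a)\}$ is compact. By Lemma 5 it lies in the interior of the set of $\epsilon$-good pairs. So there is $d>0$ such that $(\theta,a')$ is $\epsilon$-good whenever $a\in\mathcal I$, $|a'-a|\le d$ and ${\rm dist}(\theta,\Gamma(a))\le d$.

Divide $[a_1,\eta_*)$ into consecutive compact intervals with regular endpoints. On the $j$th interval, apply the previous paragraph with $\epsilon=1/j$, and subdivide it by finitely many regular points with gaps at most $d$. This produces regular rates $a_1<a_2<\cdots\to\eta_*$, together with numbers $\epsilon_k\to0$ and $0<d_k\le2^{-k}$, such that
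$$(\theta,a_{k+1})\text{ is }\epsilon_k\text{-good whenever }{\rm dist}(\theta,\Gamma(a_k))\le d_k.\tag{11}$$

*Choice of durations.* Stage $k$ uses the rate $a_k$ for $T_k\ge1$ steps. Suppose that $T_1,\dots,T_{k-1}$ have been chosen. The starting point $\vartheta_k$ of stage $k$ has a density, by non-singularity. Let $\mathcal A_k$ be the event that the $F_{a_k}$-orbit of $\vartheta_k$ converges to some $z^{(k)}\in\mathcal Z$ of norm at most $R+\sum_{j<k}d_j$. By Lemma 3, $z^{(k)}\in\Gamma(a_k)$ almost surely on $\mathcal A_k$. Choose $T_k$ so large that
$$\Pr\big(\mathcal A_k\cap\{\|\vartheta_{k+1}-z^{(k)}\|>d_k\}\big)\le2^{-k-1}\delta .$$
Outside this event, $\mathcal A_k$ implies $\mathcal A_{k+1}$ almost surely, by (11).

So, with probability at least $\pi-\delta$, for every $k$ all iterates of stage $k+1$ lie within $d_k+\epsilon_k$ of $\Gamma(a_k)$. The conclusion follows because $a_k\to\eta_*$ and $G(z)\succeq G_0$. ∎

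**Proof of Theorem 1.** Choose $R\ge1$ with $\Pr(\|M_1\|>R)\le\delta/2$, and let $a_1=1/\beta<\eta_*$. If $\|M_1\|\le R$, then (4) and (6) show that the $F_{a_1}$-orbit stays in the ball of radius $R$ and has $\sum_t\|y_t\|^2<\infty$. It therefore converges to a point of $\mathcal Z$. Apply Proposition 2 with $\delta/2$. By (3),
$$\|G(z)\|_{\rm op}\ge\|G_0\|_{\rm op}\,(1+\|z\|_{\rm op}^2).$$
So both $y_t$ and $z_t$ tend to zero, which means $K^{(t)}\to K_{\rm ext}$. ∎

**Proof of Theorem 4.** Let $\theta=K-K^\circ$ and let $L$ be the training cost. Let $\Pi$ project orthogonally onto the range of $\Sigma_\phi$, and set $y=\theta\Pi$ and $z=\theta(I-\Pi)$. For $x_0\in\mathcal S$ we have $x_1=By\phi(x_0)$, and
$$x_{h+1}=(Bz\,\partial\phi(0))^h\,By\phi(x_0)+O(\|y\|^2).$$
Thus the zero set of $L$ is $\mathcal Z$. With $M_z=Bz\,\partial\phi(0)$,
$$G(z)y=2\sum_{h=0}^{H-1}B^\top(M_z^h)^\top QM_z^hB\,y\,\Sigma_\phi .$$
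So $L$ is admissible with the stated $\eta_*$, and $\|G(z)\|_{\rm op}=2\|\Sigma_\phi\|_{\rm op}W(K^\circ+z)$. Proposition 2 and continuity of $W$ give the main claim for every regular $\eta_1$.

If $B^\top QB=I$, then $W(K)\ge1+\|Q^{1/2}M(K)B\|_{\rm op}^2$, so $M(K^{(t)})\to0$. In the linear case, $L$ is again a sum of non-negative homogeneous polynomials in $\theta$. Then (4) and (6) hold with $\theta$ in place of $M$, and $\pi\to1$ as in the proof of Theorem 1. ∎

### A.6 Convergence with Clipping

From here on, $L$ is the LQR loss and $g=\nabla L$.

**Lemma 6.** *Let $\eta=(1-\gamma)\eta_*$ and $0<\rho\le\rho_0$, with constants as in Lemma 2. Put $\ell=\mu\rho^2/2$. Suppose that $\|M_1\|\le R$, that $c_t\in[c/2,c]$ for all $t$, and that*
$$\eta c\le\frac{\ell}{\beta(R+1)}.\tag{12}$$
*Then the first time $\tau$ with $L(M_\tau)\le\ell$ is finite, and the following hold.*

1. *For all $t$: $\|z_t\|\le R$, $\|M_t\|\le R+1$, and $L(M_{t+1})\le\max\{L(M_t),(R+1)\beta\eta c\}$.*
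2. *For $t\ge\tau$: $\|y_t\|\le\rho$ and $V(M_{t+1})\le V(M_t)$.*
3. *$\sum_t\eta_t\|y_t\|^2\le2R^2/b$, and $M_t$ converges to a point of $\mathcal Z$.*

*Proof.* Every step has length at most $\eta c\le1$. Consider an iterate with $\|M\|\le R+1$.

- If $\|g\|\ge\beta\eta c$, then $\eta_t\le1/\beta$, so (6) holds.
- Otherwise, (4) gives $L\le\frac12(R+1)\beta\eta c$, and the descent lemma gives $L^+\le L+\frac\beta2(\eta c)^2\le(R+1)\beta\eta c\le\ell$.

In both cases $\eta_t\ge\eta\min\{1,c/(2\beta)\}>0$.

While $L>\ell$, only the first case can occur, and $\|M\|^2$ decreases by at least $2\eta_tL$ per step. Hence $\tau$ is finite, $\|M_t\|\le R$ for $t\le\tau$, and $\sum_{t<\tau}\eta_t\|y_t\|^2\le R^2/\mu$.

For $t\ge\tau$ we claim that $L\le\ell$ and $V\le R^2$. Both hold at time $\tau$. They imply $\|y\|\le\rho$ by (4), and $\|z\|\le R$. The two cases above then give $L^+\le\ell$, and Lemma 2 gives $V^+\le V-b\eta_t\|y\|^2$. This proves the claim, and also $\sum_{t\ge\tau}\eta_t\|y_t\|^2\le R^2/b$. Convergence follows from the criterion in Appendix A.1. ∎

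### A.7 Proof of Theorem 2

Part 1 follows from Lemmas 6, 4, 3 and 1. For part 2, fix $M_1\notin\mathcal Z$ and $R\ge\max\{1,\|M_1\|\}$. Below, $o(1)$ refers to $c\to0$.

*Gradient flow converges.* Along the flow, (4) gives $\frac d{dt}\|M\|^2\le-4L$. So $M$ is bounded, and $L$ is non-increasing and integrable. Thus $y\to0$ and $\int\|y\|^2dt<\infty$. By (5), $z$ converges. Denote the limit by $M_{\rm gf}\in\mathcal Z$.

*The iterates pass near $M_{\rm gf}$.* On any finite time interval, the flow traces a compact arc on which $g\ne0$. For small $c$, all steps near this arc are clipped. They form Euler's scheme, with mesh $\eta c$, for the equation $\dot M=-g/\|g\|$, which traces the same arc. Since the interval is arbitrary, there are times $t_c$ with $M_{t_c}\to M_{\rm gf}$. By Lemma 6(1) and (4),
$$\sup_{t\ge t_c}\|y_t\|=o(1).$$
By (5), after time $t_c$ the quantity $S_t=\eta\|G(z_t)\|_{\rm op}$ changes by $o(1)$ per step.

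*Strictly stable points freeze the dynamics.* Fix $\alpha\in(0,1)$, and suppose that $S_{t_0}\le2-2\alpha$ for some $t_0\ge t_c$. As long as $S_t\le2-\alpha$, the first bracket in (7) is at most $-\alpha\mu\|y\|^2$. For small $c$ this gives $\|y^+\|^2\le\|y\|^2-\frac12\alpha\mu\eta_t\|y\|^2$, and so, by (5),
$$\|z^+-z\|\le\frac{\beta}{\alpha\mu}\big(\|y\|^2-\|y^+\|^2\big).$$
The right side telescopes to $o(1)$. Since $G$ is Lipschitz on the ball, $S_t\le2-\alpha$ persists forever, and $z$ moves by $o(1)$ in total after time $t_0$.

*Conclusion.* By Lemma 1, $S_{t_c}\to2\eta W(K_{\rm gf})/\eta_*$. If $W(K_{\rm gf})<\eta_*/\eta$, apply the previous paragraph with $t_0=t_c$ and a small $\alpha$. This gives $K_c\to K_{\rm gf}$.

Otherwise $S_{t_c}\ge2-o(1)$. If $S_t$ later falls to $2-2\alpha$ or below, then at the first such time it equals $2-2\alpha-o(1)$, and afterwards it changes by only $o(1)$. As $\alpha$ is arbitrary, $\liminf_{c\to0}W(K_c)\ge\eta_*/\eta$.

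These statements hold for every $M_1\notin\mathcal Z$. Together with the almost sure upper bound of part 1, they give convergence in probability. ∎

### A.8 Proof of Theorem 3

We use two classical facts.

- *Bézout's inequality* (Fulton, 1998). A system of $k$ polynomial equations of degree at most $d$ in $k$ unknowns has at most $d^k$ solutions at which its Jacobian is invertible.
- *The area formula* (Evans and Gariepy, 1992). Let $\Phi$ be a $C^1$ map into $\mathbb R^p$, defined near a measurable set $\mathcal B\subset\mathbb R^p$. Then $\int_{\mathcal B}|\det\partial\Phi|=\int_{\mathbb R^p}\#(\mathcal B\cap\Phi^{-1}(w))\,dw$.

**Parameters.** Let $n=|\mathcal S|\le D$, so that $\Sigma=\Pi/n$, $\eta_*=n$ and $\mu=2/n$. The $h$th term of $L$ is the restriction to the diagonal of a $2h$-linear form of norm at most one. We may therefore take $\beta=16H^5(R+2)^{2H}$. Set
$$\gamma=\frac{\varepsilon}{8D},\qquad\rho=\min\Big\{\rho_0,\frac{\varepsilon}{12pD\beta}\Big\},$$
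define $c$ by equality in (12), and let $m=\lceil8R^2\beta^2/(b\eta c^2)\rceil$. Both $1/c$ and $m$ are bounded by a polynomial in $D$, $(R+2)^H$ and $1/\varepsilon$.

We consider only runs with $\|M_1\|\le R$, so Lemma 6 applies. Step $t$ is *clipped* if $\|g(M_t)\|>c_t$.

**Step 1: at most $m$ steps are clipped.** At a clipped step, (5) gives
$$\eta_t\|y_t\|^2\ge\frac{\eta_t\|g\|^2}{\beta^2}=\frac{\eta c_t\|g\|}{\beta^2}\ge\frac{\eta c^2}{4\beta^2}.$$
Compare this with Lemma 6(3).

**Step 2: one unclipped step with small $z$ suffices.** At an unclipped step, $L\le(R+1)c/2\le\ell$, by (4), (12), $\eta\ge1/2$ and $\beta\ge1$. So $t\ge\tau$, and $M_t$ lies in the convex set
$$\mathcal T=\{y+z:\ \|y\|\le\rho,\ \|z\|\le R\}.$$
If also $\|z_t\|^2<\varepsilon/2$, then Lemma 6(2) gives $\|M_{t'}\|^2\le\varepsilon/2+2\rho^2\le\varepsilon$ for all $t'\ge t$. It remains to show that such a step is likely to occur by time $T$.

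**Step 3: unclipped steps are injective and expand volume.** Let $\mathcal R(y+z)=-y+z$. By (3),
$$N(z):=\mathcal R\,\partial F_\eta(z)=(\eta G(z)-I)\oplus I .$$
The first summand acts on $\mathcal Y\cong\mathbb R^{D\times n}$ as left multiplication by
$$2(1-\gamma)P(z)-I\succeq(1-2\gamma)(I+2z^\top z).$$
Hence $N(z)\succeq\frac12I$. If $\|z\|^2\ge\varepsilon/2$, then
$$\det N(z)\ge\big[(1-2\gamma)^D(1+2\|z\|^2)\big]^n\ge\big[(1-\varepsilon/4)(1+\varepsilon)\big]^n\ge1+\varepsilon/2 .$$
On $\mathcal T$ we have $\|\mathcal R\,\partial F_\eta(y+z)-N(z)\|_{\rm op}\le\eta\beta\rho\le\varepsilon/(12p)$. So the derivative of $\mathcal RF_\eta$ has a positive definite symmetric part on the convex set $\mathcal T$, and $F_\eta$ is injective on $\mathcal T$. At points of $\mathcal T$ with $\|z\|^2\ge\varepsilon/2$,
$$|\det\partial F_\eta|\ge\Big(1+\frac\varepsilon2\Big)\Big(1-\frac{\varepsilon}{6p}\Big)^p\ge1+\frac\varepsilon4.\tag{13}$$

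**Step 4: clipped steps fold boundedly.** A clipped step applies the map $C_t(M)=M-\eta c_t\,g/\|g\|$. A solution of $C_t(M)=M'$, together with $s=\eta c_t/\|g(M)\|$, solves
$$M-s\,g(M)=M',\qquad s^2\|g(M)\|^2=(\eta c_t)^2 .$$
These are $p+1$ polynomial equations in $(M,s)$, of degree at most $4H$. The derivative of the last equation in $s$ is non-zero, and the corresponding Schur complement of the Jacobian is $\partial C_t(M)$. By Bézout's inequality, each $M'$ has at most $(4H)^{p+1}$ preimages at which $\partial C_t$ is invertible.

**Step 5: clipped steps rarely compress much.** Let $\xi=\delta/(16pT)$. Suppose that $g(M_t)\ne0$, and let $\nu_1,\dots,\nu_p\in\mathbb C$ be the eigenvalues of $\eta\,\partial(g/\|g\|)$ at $M_t$. They are independent of $c_t$, and
$$\det\partial C_t(M_t)=\prod_j(1-c_t\nu_j).$$
If $|1-c_t\nu_j|\le\xi$, then $|\nu_j|\ge1/(2c)$, so $c_t$ lies within $2c\xi$ of $1/\nu_j$. Given $M_t$, this has probability at most $8\xi$. By a union bound over $j$ and $t$, with probability at least $1-\delta/2$,
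$$|\det\partial C_t(M_t)|\ge\xi^p\qquad\text{at every clipped step }t\le T.\tag{14}$$

**Step 6: slow initial conditions have small volume.** Fix the thresholds. Let $\mathcal B$ be the set of $M_1$ with $\|M_1\|\le R$ for which (14) holds and every unclipped step $t\le T$ has $\|z_t\|^2\ge\varepsilon/2$. Partition $\mathcal B$ according to which of the first $T$ steps are clipped. By Step 1 there are at most $(T+1)^m$ parts.

On each part, the map $M_1\mapsto M_{T+1}$ is the restriction of a fixed composition of the maps $F_\eta$ and $C_t$, which is smooth near that part. It has three properties there.

- Its image lies in the ball of radius $R+1$, by Lemma 6.
- It is at most $(4H)^{(p+1)m}$-to-one, by Steps 3 and 4 applied backward in time.
- Its Jacobian determinant has modulus at least $\xi^{pm}(1+\varepsilon/4)^{T-m}$, by (13) and (14).

The area formula gives
$${\rm vol}(\mathcal B)\le(T+1)^m\,(4H)^{(p+1)m}\,(2R+2)^p\,\xi^{-pm}\,(1+\varepsilon/4)^{-(T-m)} .$$
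Since $\log(1+\varepsilon/4)\ge\varepsilon/5$, there is an absolute constant $C$ such that
$$\log\Pr(M_1\in\mathcal B)\le\log\Lambda+Cpm\log\frac{pHRT}{\delta}-\frac{\varepsilon T}5 .$$
The right side is at most $\log(\delta/2)$ for
$$T=\Big\lceil\frac{C'}{\varepsilon}\Big(\log\Lambda+pm\log\frac{pmHR}{\varepsilon\delta}\Big)\Big\rceil,$$
where $C'$ is a large absolute constant. This bound is uniform in the thresholds. Adding the failure probability of Step 5 and applying Step 2 completes the proof. ∎

### A.9 Proof of Proposition 1

Let $x_1=Mx_0$ and $x_2=M^2x_0$. Then $L=\|x_1\|^2+\|x_2\|^2$ and
$$\nabla L=2(x_1+M^\top x_2)x_0^\top+2x_2x_1^\top .$$
Along gradient flow,
$$\frac d{dt}\|x_1\|^2=-4\big(L+\langle x_0,x_1\rangle\langle x_1,x_2\rangle\big)\le-4\big(1-\tfrac12\|x_1\|\big)L .$$
So $\|x_1\|\le3/2$ throughout, the right side is at most $-L$, and $\int_0^\infty L\,dt\le9/4$. Also
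$$\frac d{dt}\|M\|^2=-4\|x_1\|^2-8\|x_2\|^2\ge-8L,$$
whence $\|M_{\rm gf}\|^2\ge\|A\|^2-18$. The claim follows from $\mathcal E_{\rm opt}(K_{\rm gf})=\|M_{\rm gf}\|^2/(D-1)$ and $\mathcal E_{\rm opt}(K_{\text{no-ext}})\le\|A\|^2/(D-1)$. ∎
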